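# Probabilistic reachable sets with contextual uncertainties: the minimax rate of uniform convergence under total-variation smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the disturbance law depends on the state and on environment variables, probabilistic reachable sets learned from one-step data should be valid for every initial state and environment sequence. Shen, Wang, Hashimoto, Wu and Gros obtained almost uniform convergence of a resampling method, at a fixed horizon and without a rate. This paper determines the optimal uniform rate. Suppose that state and environment range over a $D$-dimensional cube, that $N$ independent samples cover it (with a margin if $s>1$), and that the next-state law is $s$-Hölder in total variation, $0<s\le2$. With high probability, a local resampling algorithm then has risk-level error
$$O\big(k^{(s+D)/(2s+D)}(\log N/N)^{s/(2s+D)}\big),$$
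simultaneously for all horizons $k$, initial states and environment sequences. Mixing is not required, but a mixing time $T$ replaces $k$ by $\min\{k,T\}$. With at least one environment variable and a sufficiently large Hölder constant, a lower bound matches this rate, capped at one, up to a constant factor. Smoothness of the disturbance law alone does not suffice. Under continuity and strict-feasibility conditions only, the optimal values converge uniformly on compact sets.

**Keywords:** probabilistic reachable sets, contextual uncertainty, chance constraints, uniform convergence, minimax rates.

## 1 Introduction

A probabilistic reachable set contains the future state of a stochastic system with a prescribed probability. Finding a small one is a chance-constrained optimization problem [2]. If the disturbance law does not depend on the state, recorded disturbances can be passed through the dynamics, and scenario methods [3] or sample average approximation [4, 5] apply.

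Shen, Wang, Hashimoto, Wu and Gros [1] study contextual uncertainties, whose law depends on the state and on environment variables. They estimate a conditional density and resample trajectories from it. Their main result [1, Theorem 2] states that, at a fixed horizon, the optimal values and solution sets converge uniformly outside a set of contexts of small measure. That set comes from Egorov's theorem and is not identified, and no rate is given. Their finite-sample result [1, Theorem 3] concerns one parameter fixed in advance, and the second term of its bound, as printed, does not vanish as the data set grows.

Other work treats parts of this problem. Single-stage contextual chance constraints are analyzed in [6]. Ohn [7] shows that the conditional coverage error of highest-density prediction sets has the minimax rate of nonparametric regression [8]. Nonparametric error bounds for reachability appear in [9, 10]. For multistage programs with $D$-dimensional Markovian data, Park and Hanasusanto [11] obtain the sample complexity $\widetilde O(k^{D+3}\varepsilon^{-D-2})$. Zhao and Lai [12] estimate a single discounted value function under an ergodicity condition. Both use dependent data, which we do not treat. In finite models, the law of total variance [13] gives sharp horizon dependence [14], but uniformity over all policies costs a factor equal to the number of states [15, 16]. To our knowledge, the optimal error uniformly over environment sequences has not been determined for continuous states.

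We keep the problem of [1], change the estimator, and prove the following.

- Under continuity and strict-feasibility conditions, the optimal values converge uniformly on every compact set, and the conclusion of [1, Theorem 2] follows (Theorem 1).
- On a cube covered by the data, with a next-state law that is Hölder in total variation, the rate in the abstract holds (Theorem 2). It also certifies the computed set (Corollary 1).
- For sufficiently large Hölder constants and at least one environment variable, this rate is minimax in the sample size, the horizon and the mixing time, including the logarithm (Theorem 3).
- If smoothness is imposed only on the disturbance law, linear growth in the horizon can be forced (Theorem 4).

The main new tool is an expansion of the value functions into terms with few parameters and geometrically decreasing conditional variances. It starts from the classical splitting of a Markov operator into a finite-rank part and a small remainder [19].

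## 2 Problem statement

### 2.1 System description

Consider
$$x_{j+1}=f(x_j,w_j),\qquad x_j\in\mathcal X,$$
with $f$ known. Given the past, the law of $w_j$ depends only on the *context* $\xi_j=(x_j,v_j)\in\Xi:=\mathcal X\times\mathcal V$. The environment variables $v_j$ form a deterministic sequence and may include open-loop inputs. Here $\mathcal X$ is $[0,1]^n$ or $\mathbb R^n$, $\mathcal V$ is $[0,1]^m$ or $\mathbb R^m$, and $D:=n+m$.

Let $K_\xi$ be the law of the next state in context $\xi$. The data are $N\ge2$ i.i.d. pairs $(\xi^{(i)},w^{(i)})$. They determine successors $y^{(i)}=f(x^{(i)},w^{(i)})$ with conditional laws $K_{\xi^{(i)}}$.

We write $\mu g=\int g\,d\mu$, $\|\mu\|_1=\sup_{|g|\le1}|\mu g|$ and $\operatorname{osc}g=\sup g-\inf g$. The maximum norm of a vector is $|\cdot|$.

### 2.2 Problem formulation

Let $e(x)\in\mathbb R^r$ list the monomials of degree at most $d\ge1$, starting with $1$. The parameter $\theta$ lists the entries of a matrix $M(\theta)$ and ranges over a compact set $\Theta$ of positive definite matrices. Put
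$$q(x,\theta)=e(x)^\top M(\theta)e(x),\qquad \mathcal R(\theta)=\{x\in\mathcal X:q(x,\theta)\le1\},$$
and $J(\theta)=-\log\det M(\theta)$. For $\rho=(x_0,v_0,\dots,v_{k-1})\in\mathscr P_k:=\mathcal X\times\mathcal V^k$, let
$$\mathbb P_k(\theta,\rho)=\Pr\{x_k\in\mathcal R(\theta)\mid\rho\}.$$
The problem posed in [1] is
$$J^*_{k,\alpha}(\rho)=\min\{J(\theta):\theta\in\Theta,\ \mathbb P_k(\theta,\rho)\ge1-\alpha\},\tag{1}$$
with $\min\emptyset=+\infty$. Its solution set is $U_{k,\alpha}(\rho)$.

The value (1) can jump as $\alpha$ varies, so we measure errors in the risk level, as in [3, 4]. An estimate $\check J$ is *$\varepsilon$-accurate at $\rho$* if
$$J^*_{k,\alpha+\varepsilon}(\rho)\le\check J(\rho)\le J^*_{k,\alpha-\varepsilon}(\rho).\tag{2}$$

### 2.3 Challenging issue and the goals of the paper

Adding up $k$ one-step regression errors gives $k(\log N/N)^{s/(2s+D)}$. For one fixed $\rho$, a variance argument reduces the factor on the stochastic error from $k$ to $\sqrt k$. However, $\rho$ has $n+mk$ coordinates, and a union bound over them loses this gain.

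Our goals are to keep the gain for all $\rho$ at once, and to show that nothing more can be gained.

## 3 The proposed algorithm

### 3.1 Targeted approximation of the original problem

Given scenarios $\tilde x_k^{(1)},\dots,\tilde x_k^{(N_{\mathsf r})}$, let $\widetilde{\mathbb P}_k(\theta,\rho)$ be the fraction lying in $\mathcal R(\theta)$. The approximate problem is (1) with $\widetilde{\mathbb P}_k$ in place of $\mathbb P_k$. Its value and solution set are $\widetilde J_{k,\alpha}(\rho)$ and $\widetilde U_{k,\alpha}(\rho)$.

The first assumption is used only in Theorem 1.

**Assumption 1.** For the given $k$ and $\alpha$:

(a) The map $\xi\mapsto K_\xi$ is weakly continuous, and $\xi^{(1)}$ has a density bounded away from zero on compact subsets of $\Xi$.

(b) $\Pr\{q(x_k,\theta)=1\mid\rho\}=0$ for all $\theta$ and $\rho$.

(c) For each $\rho$, some point of $U_{k,\alpha}(\rho)$ is a limit of points $\theta\in\Theta$ with $\mathbb P_k(\theta,\rho)>1-\alpha$.

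By Scheffé's lemma, weak continuity holds if $f$ and the conditional density of the disturbance are continuous. Part (b) is [1, Assumption 1]. Part (c) is [5, Assumption 3.3]. It is a hypothesis of [5, Theorem 3.5], on which the proof in [1] relies.

The rates use the following assumption instead.

**Assumption 2.** The context set is $\Xi=[0,1]^D$. Let $s\in(0,2]$ and $\Xi^+=[-b,1+b]^D$, where $b\ge0$, and $b>0$ if $s>1$.

(a) The density of $\xi^{(1)}$ is at least $p_0>0$ on $\Xi^+$.

(b) The laws $K_\xi$ on $\mathcal X$ are defined for $\xi\in\Xi^+$ and satisfy
$$\|K_{\xi'}-K_\xi\|_1\le L|\xi'-\xi|^{\min\{s,1\}}.$$
If $s>1$, there are also linear maps $\dot K_\xi$ from $\mathbb R^D$ to signed measures with
$$\|K_{\xi'}-K_\xi-\dot K_\xi(\xi'-\xi)\|_1\le L|\xi'-\xi|^s.$$

Part (b) holds, for example, if $K_\xi$ has a density with bounded first and second derivatives in $\xi$. It requires no regularity in the successor variable.

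The system has *mixing time at most $T$* if, under every environment sequence, the laws of $x_T$ from any two initial states differ by at most $1$ in $\|\cdot\|_1$. The value $T=\infty$ is allowed and imposes no condition.

### 3.2 Conditional distribution estimation

Let $1/h$ be a positive integer. Divide $\mathbb R^D$ into grid cells of side $h$, and these into subcells of side $h^2$. Assign boundaries coordinatewise so that $\Xi$ is a union of cells. Let $[\xi]$ be the center of the subcell containing $\xi$, and define $[\rho]$ by the same coordinatewise rounding.

For a cell $c$, let $\widehat K_c$ be the empirical law of the successors $y^{(i)}$ with $\xi^{(i)}\in c$. Let $\bar\xi_c$ be the mean of those contexts. For $\xi\in c\subset\Xi$, define $\widehat K_\xi$ by one of two rules.

- **Rule I:** $\widehat K_\xi=\widehat K_c$.
- **Rule II:** $\widehat K_\xi=\sum_{c'}\lambda_{c'}\widehat K_{c'}$, over the cells $c'=c+h\sigma$ with $\sigma\in\{\pm1\}^D$. The convex weights depend only on $[\xi]$ and the sampled contexts, and satisfy $\sum_{c'}\lambda_{c'}\bar\xi_{c'}=[\xi]$.

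Such weights exist. Every closed orthant based at $[\xi]$ contains one of the $\bar\xi_{c'}$, so no hyperplane strictly separates them from $[\xi]$. If a required cell is empty, let $\widehat K_\xi$ be the point mass at $0$.

Rule I is a form of the local bootstrap [17]. The idea of nonnegative weights that reproduce affine functions comes from [18].

### 3.3 Resampling-based probabilistic reachable sets

**Algorithm 1.** The inputs are the data, $k$, $\rho$, $h$, $N_{\mathsf r}$ and a risk level.

1. Construct $\widehat K$.
2. Draw $N_{\mathsf r}$ independent paths with $\tilde x_0=x_0$ and $\tilde x_{j+1}\sim\widehat K_{(\tilde x_j,v_j)}$. The law of the endpoint depends on $\rho$ only through $[\rho]$. Use the same endpoints for all $\rho$ with the same rounding.
3. Solve the approximate problem.

### 3.4 Uniform convergence

Write $\mathbb D(Z_1,Z_2)=\sup_{z\in Z_1}\inf_{z'\in Z_2}|z-z'|$.

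**Theorem 1.** *Suppose Assumption 1 holds. Use Rule I with $h\to0$, $Nh^D/\log N\to\infty$ and $N_{\mathsf r}/\log N\to\infty$. With probability one, for every compact $\mathscr C\subset\mathscr P_k$,*
$$\sup_{\Theta\times\mathscr C}|\widetilde{\mathbb P}_k-\mathbb P_k|\to0,\qquad \sup_{\mathscr C}|\widetilde J_{k,\alpha}-J^*_{k,\alpha}|\to0.$$
*Moreover, $\sup_{\mathscr C}\mathbb D(\widetilde U_{k,\alpha},U_{k,\alpha})\to0$ whenever the restriction of $U_{k,\alpha}$ to $\mathscr C$ is Hausdorff continuous. Under any Borel probability measure on $\mathscr P_k$, there are deterministic compact sets with this property and with measure arbitrarily close to one.*

*Proof.* See Appendix A. ∎

Thus Algorithm 1 satisfies the conclusion of [1, Theorem 2], and its optimal values converge uniformly on every compact set. The next theorem is our main result.

**Theorem 2.** *Suppose Assumption 2 holds and the mixing time is at most $T\in\{1,2,\dots,\infty\}$. For $\delta\in(0,1)$, put*
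$$\ell=\log(N/\delta),\qquad H_k=\min\{k,T\},\qquad \phi_k=H_k^{\frac{s+D}{2s+D}}\Big(\frac{\ell}{N}\Big)^{\frac{s}{2s+D}}.$$
*At horizon $k$, use Rule I if $s\le1$ and Rule II otherwise, with*
$$1/h=\big\lceil(H_kN/\ell)^{1/(2s+D)}\big\rceil,\qquad N_{\mathsf r}\ge k\ell/\phi_k^2.$$
*There is a constant $C=C(n,m,d,s,L,p_0,b)$ such that, with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta,\ \rho\in\mathscr P_k}|\widetilde{\mathbb P}_k(\theta,\rho)-\mathbb P_k(\theta,\rho)|\le\varepsilon_k:=C\phi_k\qquad\text{for all }k\ge1.\tag{3}$$
*On this event, $\widetilde J_{k,\alpha}$ is $\varepsilon_k$-accurate for all $k$, $\rho$ and $\alpha$. In particular, if $a\mapsto J^*_{k,a}(\rho)$ is finite and $\Gamma$-Lipschitz on $[\alpha-\varepsilon_k,\alpha+\varepsilon_k]$, then*
$$|\widetilde J_{k,\alpha}(\rho)-J^*_{k,\alpha}(\rho)|\le\Gamma\varepsilon_k.$$

*Proof.* See Appendix B. ∎

For finite $T$, the bound stops growing at $k=T$, so one data set serves all horizons. The constant $C$ has not been optimized.

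### 3.5 Probabilistic feasibility with finite samples

**Corollary 1.** *In the setting of Theorem 2, run Algorithm 1 at level $\alpha-\varepsilon_k$. With probability at least $1-\delta$, for all $k$ and $\rho$, every feasible point of the approximate problem is feasible for (1), and*
$$J^*_{k,\alpha}(\rho)\le\widetilde J_{k,\alpha-\varepsilon_k}(\rho)\le J^*_{k,\alpha-2\varepsilon_k}(\rho).$$

*Proof.* By (3), the approximate feasible set lies between the true feasible sets at levels $\alpha-2\varepsilon_k$ and $\alpha$. ∎

The feasibility guarantee covers any feasible point returned by a local solver. It also covers an input sequence optimized with the same data.

### 3.6 Optimality of the rate

In this subsection, $\alpha\in(0,1/4]$ and
$$\Theta=\{\theta:\Lambda^{-1}I\preceq M(\theta)\preceq\Lambda I\},\qquad\Lambda\ge r.$$
We take $p_0\le(1+2b)^{-D}$, since otherwise Assumption 2(a) cannot hold. We also take $L\ge L_0$, for a sufficiently large $L_0$ depending only on $D$. Estimators may be randomized, and $c>0$ denotes a constant independent of $N$, $k$ and $T$.

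**Theorem 3.** *Fix $N$, $k$, $T$ and an estimator $\check J$.*

*(a) If $m\ge1$, there is a system satisfying Assumption 2, with mixing time at most $T$, on which the following holds with probability at least $1/4$: $\check J$ is not $\varepsilon$-accurate at some $\rho$, where*
$$\varepsilon=c\min\Big\{1,\ H_k^{\frac{s+D}{2s+D}}\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+D}}\Big\}.$$

*(b) For every $m\ge0$, the same holds with $\log N$ replaced by $1$ and with the failure at the prescribed point $\rho=0$.*

*Proof.* See Appendix C. ∎

A uniform estimate of $\mathbb P_k$, or a solution with the guarantees of Corollary 1, yields an accurate estimate of (1). The lower bound therefore applies to those tasks too.

For $m\ge1$, fixed $\delta<1/4$ and small $\varepsilon$, Theorems 2 and 3 give the sample complexity
$$N\asymp H_k^{1+D/s}\,\varepsilon^{-2-D/s}\log(H_k/\varepsilon).\tag{4}$$
By part (b), treating all $\rho$ costs at most a logarithmic factor more than treating one. For $T=\infty$ and $m\ge1$, the minimax error tends to zero along horizons $k_N$ exactly when $k_N=o\big((N/\log N)^{s/(s+D)}\big)$.

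The last theorem shows why smoothness is placed on the next-state law.

**Theorem 4.** *Let $m\ge1$, $k\ge32$ and $T=\infty$. Impose Assumption 2(b) on the conditional law of $w$ instead of on $K$. There is a fixed Lipschitz map $f$ such that, for every estimator, some admissible disturbance law makes it fail to be $\varepsilon$-accurate at some $\rho$ with probability at least $1/8$, where*
$$\varepsilon=c\min\{1,\ kN^{-s/(2s+D)}\}.$$

*Proof.* See Appendix D. ∎

## 4 Example

### 4.1 Description

The following systems switch rarely between two operating regions. They combine the slowly left state used in finite-model lower bounds [14] with a local perturbation [22].

Let $H=H_k$ and $u=3/(4H)$. Choose $\pi\in(0,1/2]$ and a width $h\le1/8$ with $t:=Hh^s\le1/4$. Let $\mu_0$ and $\mu_1$ be uniform on $B_0=[0,h]^n$ and $B_1=[3/4,1]^n$. Take $f(x,w)=w$, sample contexts uniformly on $\Xi^+$, and set
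$$K_\xi=(1-a(\xi))\mu_0+a(\xi)\mu_1.$$

Fix smooth $[0,1]$-valued functions $\chi$ and $\psi$. The function $\chi(x)$ is $0$ when the first coordinate of $x$ is at most $1/4$, and $1$ when it is at least $3/4$; it depends on that coordinate only. The function $\psi$ is $1$ on $[-1,1]^D$ and $0$ outside $(-2,2)^D$. The nominal system and its perturbation at $v\in\mathcal V$ are given by
$$a_{\rm nom}(\xi)=u\pi+(1-u)\chi(x),\qquad a_v(\xi)=a_{\rm nom}(\xi)+ut\,\psi\Big(\frac{\xi-(0,v)}h\Big).$$

Since $ut\le h^s$, scaling shows that Assumption 2 holds with a constant $L_0(D)$. Each of these functions takes values in $[u\pi,u\pi+1-u]$, so one step contracts total variation by the factor $1-u$. As $(1-u)^H\le e^{-3/4}<1/2$, the mixing time is at most $H\le T$.

### 4.2 Results and discussions

Let $p_j=\Pr\{x_j\in B_1\}$ and $\kappa=1-(1-u)^k\in[1/2,1]$. Along $\rho_v=(0,v,\dots,v)$, the probabilities start at zero and obey
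$$p_{j+1}=u(\pi+t')+\big(1-u(1+t')\big)p_j,$$
where $t'=0$ under $a_{\rm nom}$ and $t'=t$ under $a_v$. Hence
$$p_k=\kappa\pi\ \text{ under }a_{\rm nom},\qquad p_k\ge\kappa\frac{\pi+t}{1+t}\ge\kappa\pi+\frac t5\ \text{ under }a_v.\tag{5}$$

Problem (1) has a closed-form solution in the scalar case. Take $n=d=1$, $\pi=1/2$, $h\le1/28$ and $\Theta$ as in Section 3.6 with $\Lambda\ge4$. For every $\rho$,
$$1/4\le\kappa\pi\le p_k\le\kappa(\pi+t)+1-\kappa\le7/8.$$
The density of $x_k$ is thus at least as large on $B_0$ as on $B_1$. For $0\le\alpha<1/8$, a shortest interval of probability $1-\alpha$ is $[0,1-\alpha/(4p_k)]$.

If $\mathcal R(\theta)$ contains $y$ and $y'$, then
$$(y-y')^2\det M(\theta)\le q(y,\theta)q(y',\theta)\le1.$$
Equality holds for $M^{-1}=e(y)e(y)^\top+e(y')e(y')^\top$. At the endpoints of the interval above, this matrix has eigenvalues in $[1/4,3]$. Therefore
$$J^*_{k,\alpha}(\rho)=2\log\Big(1-\frac{\alpha}{4p_k}\Big).$$

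This value is $3$-Lipschitz in $\alpha\in[0,1/8)$, and its derivative in $p_k$ is at least $\alpha/2$. By (5), the nominal and perturbed values at $\rho_v$ differ by at least $\alpha t/10$.

Now fix $\alpha\in(0,1/8)$, $\delta<1/4$ and $m\ge1$. For small $\phi_k$, the testing bound in Appendix C shows that every estimator has $\sup_\rho|\check J-J^*_{k,\alpha}|\ge c\phi_k$ with probability at least $1/4$ on one of these systems. Theorem 2 attains this order. So the rate is also sharp for the absolute error considered in [1], even when the value is Lipschitz in the risk level.

## 5 Conclusions

For next-state laws that are Hölder of order $s\le2$ in total variation on a cube covered by the data, local resampling gives reachable sets that are valid for all initial states, environment sequences and horizons. Under the conditions of Section 3.6 and for $m\ge1$, its sample complexity (4) is optimal up to a constant.

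The results concern Algorithm 1, rather than the least-squares density estimator of [1]. Dependent data, orders $s>2$, adaptation to unknown $s$ and $T$, and the cost of solving the approximate problem globally are not addressed.

## References

[1] X. Shen, Y. Wang, K. Hashimoto, Y. Wu, and S. Gros, "Probabilistic reachable sets of stochastic nonlinear systems with contextual uncertainties," arXiv:2403.12379.

[2] F. Dabbene, D. Henrion, C. Lagoa, and P. Shcherbakov, "Randomized approximations of the image set of nonlinear mappings with applications to filtering," *IFAC-PapersOnLine*, vol. 48, 2015.

[3] M. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

[4] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

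[5] A. Peña-Ordieres, J. Luedtke, and A. Wächter, "Solving chance-constrained problems via a smooth sample-based nonlinear approximation," *SIAM J. Optim.*, vol. 30, 2020.

[6] H. Rahimian and B. Pagnoncelli, "Data-driven approximation of contextual chance-constrained stochastic programs," *SIAM J. Optim.*, vol. 33, 2023.

[7] I. Ohn, "Coverage and shape of conformal highest-density sets: a minimax theory," arXiv:2611.11909.

[8] C. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[9] A. Thorpe, K. Ortiz, and M. Oishi, "State-based confidence bounds for data-driven stochastic reachability using Hilbert space embeddings," arXiv:2010.08036.

[10] Z. Zhang and S. Soudjani, "Non-parametric formal synthesis of unknown stochastic systems: asymptotic convergence guarantees," arXiv:2609.06206.

[11] H. Park and G. Hanasusanto, "Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty," arXiv:2412.19299.

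[12] P. Zhao and L. Lai, "Minimax optimal Q learning with nearest neighbors," arXiv:2308.01490.

[13] M. Sobel, "The variance of discounted Markov decision processes," *J. Appl. Probab.*, vol. 19, 1982.

[14] M. G. Azar, R. Munos, and H. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, vol. 91, 2013.

[15] M. Yin, Y. Bai, and Y.-X. Wang, "Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning," arXiv:2007.03760.

[16] M. Yin and Y.-X. Wang, "Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings," arXiv:2105.06029.

[17] E. Paparoditis and D. Politis, "The local bootstrap for Markov processes," *J. Statist. Plann. Inference*, vol. 108, 2002.

[18] P. Hall, R. Wolff, and Q. Yao, "Methods for estimating a conditional distribution function," *J. Amer. Statist. Assoc.*, vol. 94, 1999.

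[19] K. Yosida and S. Kakutani, "Operator-theoretical treatment of Markoff's process and mean ergodic theorem," *Ann. of Math.*, vol. 42, 1941.

[20] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[22] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix A. Proof of Theorem 1

The sets $\mathcal R(\theta)$ have VC dimension bounded in terms of $n$ and $d$. We use three standard facts, the first two also in Appendix B.

**(F1)** For every probability measure $\mu$ and $\tau\le1/2$, their indicators have a $\tau$-net in $L^1(\mu)$ of size at most $\tau^{-C}$ [20, Theorem 2.6.4].

**(F2)** For independent $Y_1,\dots,Y_l$, with probability at least $1-e^{-u}$,
$$\sup_\theta\Big|\frac1l\sum_{i=1}^l\big(1_{\mathcal R(\theta)}(Y_i)-\Pr\{Y_i\in\mathcal R(\theta)\}\big)\Big|\le C\sqrt{\frac{1+u}l}.$$
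This follows from symmetrization, chaining with (F1), and bounded differences [20, 21]. None of these requires identical laws.

**(F3)** Let $\mu_N\Rightarrow\mu$, and let $g_N$ be uniformly bounded and measurable. If, for $\mu$-almost every $x$, $x_N\to x$ implies $g_N(x_N)\to g(x)$, then $\mu_Ng_N\to\mu g$ [20, Theorem 1.11.1].

Let $\bar K_c$ be the average of $K_{\xi^{(i)}}$ over the samples in $c$. Fix a bounded continuous $g$ and a compact set of contexts. It meets $O(N)$ cells, each with probability at least a constant times $h^D$. By Chernoff's and Hoeffding's inequalities, the probability that one of them is empty or has $|\widehat K_cg-\bar K_cg|>t$ is $O(Ne^{-c_tNh^D})$. This is summable in $N$. Also, $K_\xi g$ is uniformly continuous on compact sets.

Apply Borel–Cantelli to a countable convergence-determining family of functions and a compact exhaustion of $\Xi$. Almost surely,
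$$\xi_N\to\xi\quad\text{implies}\quad\widehat K_{\xi_N}\Rightarrow K_\xi.$$

Let $(\theta_N,\rho_N)\to(\theta,\rho)$. Induction with (F3) shows that the law of $\tilde x_j$ under $\rho_N$ converges weakly to that of $x_j$ under $\rho$. By Assumption 1(b) and (F3), the conditional probability of $\tilde x_k\in\mathcal R(\theta_N)$, given the data, tends to $\mathbb P_k(\theta,\rho)$.

A compact subset of $\mathscr P_k$ has polynomially many roundings in $N$. By (F2) and Borel–Cantelli, the resampling error tends to zero uniformly on such sets. So, on one event of probability one,
$$\widetilde{\mathbb P}_k(\theta_N,\rho_N)\to\mathbb P_k(\theta,\rho)\quad\text{whenever }(\theta_N,\rho_N)\to(\theta,\rho).$$

Each point that is strictly feasible at $\rho$ is therefore eventually feasible for the approximate problem at $\rho_N$. Assumption 1(c) gives $\limsup\widetilde J_{k,\alpha}(\rho_N)\le J^*_{k,\alpha}(\rho)$. Every cluster point of approximate minimizers is feasible at $\rho$, and hence optimal. Since $\Theta$ is compact,
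$$\widetilde J_{k,\alpha}(\rho_N)\to J^*_{k,\alpha}(\rho),\qquad\mathbb D\big(\widetilde U_{k,\alpha}(\rho_N),U_{k,\alpha}(\rho)\big)\to0.$$

Convergence along all convergent sequences of arguments implies continuity of the limit and uniform convergence on compact sets. This proves the first two claims. The claim for solution sets follows from the triangle inequality for $\mathbb D$.

Finally, $U_{k,\alpha}$ has a closed graph and nonempty values in the compact set $\Theta$. It is thus Borel measurable for the Hausdorff metric, and Lusin's theorem supplies the required compact sets. ∎

## Appendix B. Proof of Theorem 2

Constants depend only on $n,m,d,s,L,p_0,b$. Put
$$\beta=\frac{\ell}{Nh^D},\qquad\zeta=\beta+h^s,\qquad\eta=2^{-9}.$$

### B.1 Classes with few parameters

Partition $\mathcal X$ into $S\le C$ boxes such that $\|K_{(x,v)}-K_{(x',v)}\|_1\le\eta$ whenever $x$ and $x'$ share a box. These boxes do not depend on $h$. An *anchor map* $z$ sends each box to a single point of that box. Define
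$$E_{v,z}g(x)=K_{(x,v)}g-K_{(z(x),v)}g.$$
Then
$$\|E_{v,z}g\|_\infty\le\tfrac\eta2\operatorname{osc}g.\tag{6}$$

Let $\mathcal G_0$ consist of the $[0,1]$-valued functions that are constant on boxes. For $i\ge1$, let $\mathcal G_i$ consist of all products of $i$ operators $E_{v,z}$ applied to a member of $\mathcal G_0$ or to some $1_{\mathcal R(\theta)}$. Set
$$\mathcal F_i=\mathcal G_i\cup\{(G-a)^2:G\in\mathcal G_i,\ |a|\le1\}.$$

**Lemma 1.** *For $\tau\le1/2$, the class $\mathcal F_i$ has a supremum-norm $\tau$-net of log-cardinality at most $C(i+1)\log(1/\tau)$.*

*Proof.* Each $E_{v,z}$ has norm at most $\eta$ and is Hölder continuous, in operator norm, in its $m+nS$ parameters. These operators therefore have a $\tau$-net of size $\tau^{-C}$. Replacing all $i$ factors by net elements changes the product by at most $i\eta^{i-1}\tau\le\tau$. The class $\mathcal G_0$ has $S$ parameters.

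For the indicators, choose $l\le\tau^{-C}$ of the laws $K_\xi$ forming a $\tau$-net of $\{K_\xi:\xi\in\Xi\}$, and let $\mu$ be their average. By (F1), the sets $\mathcal R(\theta)$ have a $(\tau/l)$-net in $L^1(\mu)$ of size $\tau^{-C}$. A set of $\mu$-measure at most $\tau/l$ has $K_\xi$-measure at most $2\tau$ for every $\xi\in\Xi$. So the replacement changes $E_{v,z}1_{\mathcal R(\theta)}$ by at most $4\tau$.

Finally, $(G,a)\mapsto(G-a)^2$ is Lipschitz on bounded sets. Rescale $\tau$. ∎

**Lemma 2.** *There is $c_0\in(0,1/2]$ with the following property. Fix $h$ with $\zeta\le c_0$, and put $\tau_i=16^{-i}N^{-3}$. With probability at least $1-\delta/(2N)$, for all $\xi\in\Xi$, $i\ge0$, $F\in\mathcal F_i$ and $\theta\in\Theta$,*
$$|(\widehat K_\xi-K_\xi)F|\le C(i+1)^2\Big(\sqrt{\beta\operatorname{Var}_{K_\xi}F}+\zeta\operatorname{osc}F+\tau_i\Big),\tag{7}$$
$$|(\widehat K_\xi-K_\xi)1_{\mathcal R(\theta)}|\le C(\sqrt\beta+\zeta).\tag{8}$$
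*On the same event, if $F\ge0$,*
$$K_\xi F\le2\widehat K_\xi F+C(i+1)^4(\zeta\|F\|_\infty+\tau_i).\tag{9}$$

*Proof.* For small $c_0$, the estimator uses at most $CN$ cells, all in $\Xi^+$. By Chernoff's inequality, each contains at least $p_0Nh^D/2$ samples, except on an event of probability at most $CNe^{-p_0\ell/(8c_0)}\le\delta/(6N)$. Condition on sampled contexts with this property.

Apply Bernstein's inequality in every cell to every member of a $\tau_i$-net of $\mathcal F_i$, with confidence exponent $C(i+1)^2\ell$. By Lemma 1, the total failure probability over all $i$ is at most $\delta/(6N)$. The average variance of the summands is at most the variance under $\bar K_c$. Standard deviation and oscillation are Lipschitz in the supremum norm. Hence, for all $F\in\mathcal F_i$,
$$|(\widehat K_c-\bar K_c)F|\le C(i+1)^2\Big(\sqrt{\beta\operatorname{Var}_{\bar K_c}F}+\beta\operatorname{osc}F+\tau_i\Big).$$

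Form $\bar K_\xi$ from the $\bar K_c$ with the weights used for $\widehat K_\xi$. Standard deviation is concave in the measure, so the last bound also holds with $\xi$ in place of $c$.

Next, $\|\bar K_\xi-K_\xi\|_1\le5Lh^s$. This is immediate for Rule I. For Rule II, the linear terms at $[\xi]$ cancel, the remainders are at most $L(2h)^s$, and rounding costs at most $Lh^2$. Consequently,
$$|(\bar K_\xi-K_\xi)F|\le Ch^s\operatorname{osc}F,\qquad\operatorname{Var}_{\bar K_\xi}F\le\operatorname{Var}_{K_\xi}F+Ch^s(\operatorname{osc}F)^2.$$
Since $\sqrt{\beta h^s}\le\zeta$, this proves (7).

Applying (F2) in each cell, with total failure probability $\delta/(6N)$, and adding the same bias gives (8). For (9), use $\operatorname{Var}_{K_\xi}F\le\|F\|_\infty K_\xi F$ in (7) and absorb $K_\xi F/2$ on the left. ∎

Bound (3) is trivial unless $\phi_k$ is below a small constant. In that case the prescribed bandwidth satisfies
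$$H_kh^s\le\phi_k,\qquad H_k\beta\le2^D\phi_k^2,\qquad H_k\zeta\le c_0,\tag{10}$$
and in particular $1/h\le N$. At most $N$ such bandwidths occur. Thus Lemma 2 holds for all of them with probability at least $1-\delta/2$. Sections B.2 and B.3 are deterministic on this event.

### B.2 Expansion of the value functions

Fix $k$, $\rho$ and $\theta$, and write $H=H_k$. Let $K_jg(x)=K_{(x,v_j)}g$, and let $\operatorname{Var}_j(g)(x)$ be the corresponding variance. Define $\widehat K_j$ and $\widehat{\operatorname{Var}}_j$ in the same way. Put
$$V_k=1_{\mathcal R(\theta)},\qquad V_j=K_jV_{j+1},\qquad\Omega_j=2^{1-(k-j)/H}.$$
Any $T$ steps halve oscillation, and $\Omega_j\ge1$ when $H=k$. Hence
$$\operatorname{osc}V_j\le\Omega_j,\qquad\Omega_{j+1}\le2\Omega_j,\qquad\sum_{j=0}^k\Omega_j\le4H.\tag{11}$$

Let $j_0\le k-1$ be the least $j\ge0$ with $\Omega_j\ge1/N$. Since $\zeta\ge(\log2)/N$,
$$\tau_i\le C16^{-i}\zeta\Omega_j^2\qquad(j\ge j_0).\tag{12}$$

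We choose the anchors backward in time. Set $g_k=V_k$ and $\mathcal E_{k-1}\equiv1$. Given $\mathcal E_j$, let $z_j$ select a minimizer of $\mathcal E_j$ in each box, and put
$$g_j=V_j\circ z_j,\qquad E_j=E_{v_j,z_j}.$$
For $j_0\le j\le k-2$, define
$$\mathcal E_j=2\widehat{\operatorname{Var}}_j(g_{j+1})+\tfrac1{16}\widehat K_j\mathcal E_{j+1}+C_*\zeta\Omega_j^2,\tag{13}$$
with $C_*$ fixed below. Each $\mathcal E_j$ takes finitely many values, so the minimizers exist. They depend on the data, which is allowed because Lemma 2 covers all anchor maps.

Iterating $V_j=g_j+E_jV_{j+1}$ gives
$$V_j=\sum_{i=0}^{k-j}G_{j,i},\qquad G_{j,i}=E_j\cdots E_{j+i-1}g_{j+i}.\tag{14}$$
For $j<k$, we have $G_{j,i}\in\mathcal G_i$. By (6) and (11),
$$\operatorname{osc}G_{j,i}\le4^{-i}\Omega_j\quad(i\ge0),\qquad\|G_{j,i}\|_\infty\le4^{-i}\Omega_j\quad(i\ge1).\tag{15}$$

**Lemma 3.** *If $C_*$ is large enough, then for $j_0\le j<k$ and $0\le i<k-j$, pointwise on $\mathcal X$,*
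$$\operatorname{Var}_j(G_{j+1,i})\le4^{-i}\mathcal E_j,\qquad G_{j,i+1}^2\le4\eta\,4^{-i}\mathcal E_j.\tag{16}$$

*Proof.* Let $\mu$ and $\nu$ be probability measures with $\|\mu-\nu\|_1\le\eta$, and let $\Delta=\mu g-\nu g$. Centering $g$ at $(\mu g+\nu g)/2$ and applying Cauchy–Schwarz gives
$$\Delta^2\le\eta\big(\operatorname{Var}_\mu g+\operatorname{Var}_\nu g+\Delta^2/2\big).$$
Thus $\Delta^2\le2\eta(\operatorname{Var}_\mu g+\operatorname{Var}_\nu g)$.

Apply this to $g=G_{j+1,i}$ and the transition laws at $x$ and $z_j(x)$. Since $\mathcal E_j(z_j(x))\le\mathcal E_j(x)$, the first inequality in (16) implies the second.

We prove the first by backward induction. For $j=k-1$, it says that an indicator has variance at most one. Now let $j\le k-2$.

For $i=0$, apply (9) at $\xi=(x,v_j)$ to $F=(g_{j+1}-\widehat K_\xi g_{j+1})^2$. With (11) and (12),
$$\operatorname{Var}_j(g_{j+1})\le2\widehat{\operatorname{Var}}_j(g_{j+1})+C\zeta\Omega_j^2.$$

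For $i\ge1$, the induction hypothesis gives $G_{j+1,i}^2\le16\eta\,4^{-i}\mathcal E_{j+1}$. Apply (9) to $F=G_{j+1,i}^2$ and use (12) and (15):
$$\operatorname{Var}_j(G_{j+1,i})\le32\eta\,4^{-i}\widehat K_j\mathcal E_{j+1}+C(i+1)^4\,16^{-i}\zeta\Omega_j^2.$$

Here $32\eta=1/16$, and $C$ does not depend on $C_*$. Taking $C_*\ge C\sup_i(i+1)^44^{-i}$ closes the induction. ∎

Let $\Delta_j=\widehat K_jV_{j+1}-V_j$. For $j\le k-2$, apply (7) to each term in the expansion (14) of $V_{j+1}$. By (12), (15) and (16), the resulting series is summable. For $j=k-1$, use (8). In both cases,
$$|\Delta_j|\le C\big(\sqrt{\beta\mathcal E_j}+\zeta\Omega_j\big)\qquad(j_0\le j<k).\tag{17}$$

Lemma 3 also gives $|V_j-g_j|\le4\sqrt{\eta\mathcal E_j}$. Inserting this in (13), and using $64\eta+1/16\le1/4$, we obtain
$$\mathcal E_j\le4\widehat{\operatorname{Var}}_j(V_{j+1})+\tfrac14\widehat K_j\mathcal E_{j+1}+C_*\zeta\Omega_j^2\qquad(j_0\le j\le k-2).\tag{18}$$

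### B.3 Summation over time

Let $\nu_j$ and $\hat\nu_j$ be the laws of the state at time $j$ under $K$ and $\widehat K$. Put $u_j=\hat\nu_j\widehat{\operatorname{Var}}_j(V_{j+1})$. With all sums over $j_0\le j<k$, define
$$A=\sum\hat\nu_j|\Delta_j|,\qquad\Sigma=\sum\frac{\hat\nu_j\mathcal E_j}{\Omega_j},\qquad W=\sum\frac{u_j}{\Omega_j}.$$
By (11), (17) and Cauchy–Schwarz,
$$A\le C\sqrt{H\beta\Sigma}+CH\zeta.\tag{19}$$
By (11), (18) and $\hat\nu_j\widehat K_j=\hat\nu_{j+1}$,
$$\Sigma\le1+4W+\Sigma/2+CH\zeta.\tag{20}$$

To bound $W$, we use a weighted form of the total-variance argument of [13, 14]. Let $a_j=\operatorname{Var}_{\hat\nu_j}V_j\le\Omega_j^2$. Then
$$a_{j+1}=u_j+\operatorname{Var}_{\hat\nu_j}(V_j+\Delta_j)\ge u_j+a_j-2\Omega_j\,\hat\nu_j|\Delta_j|.$$
Summation by parts gives
$$\sum\frac{a_{j+1}-a_j}{\Omega_j}\le\frac{a_k}{\Omega_k}+\sum a_{j+1}\Big(\frac1{\Omega_j}-\frac1{\Omega_{j+1}}\Big)\le2+2\sum(\Omega_{j+1}-\Omega_j)\le6.$$
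Hence $W\le6+2A$. As $H\zeta\le1$, (20) yields $\Sigma\le C(1+A)$.

Substitute this in (19) and use $C\sqrt{H\beta A}\le A/2+C^2H\beta/2$. With (10),
$$A\le C\big(\sqrt{H\beta}+H\zeta\big)\le C\phi_k.$$

Finally,
$$\hat\nu_kV_k-\mathbb P_k(\theta,\rho)=\sum\hat\nu_j\Delta_j+(\hat\nu_{j_0}-\nu_{j_0})V_{j_0}.$$
The last term vanishes if $j_0=0$. Otherwise its absolute value is at most $\Omega_{j_0}\le2/N\le C\phi_k$. So $|\hat\nu_kV_k-\mathbb P_k(\theta,\rho)|\le C\phi_k$ for all $k$, $\rho$ and $\theta$.

### B.4 Resampling and optimal values

Condition on the data. At a horizon satisfying (10), there are at most $N^{2Dk}$ roundings $[\rho]$. Apply (F2) to each, with failure probability $\delta\,2^{-k-1}N^{-2Dk}$. These probabilities sum to at most $\delta/2$. Outside the failure events, the resampling error is at most $C\sqrt{k\ell/N_{\mathsf r}}\le C\phi_k$. This proves (3).

By (3), the approximate feasible set at level $\alpha$ lies between the true feasible sets at levels $\alpha-\varepsilon_k$ and $\alpha+\varepsilon_k$. Taking minima gives (2), and the Lipschitz statement follows. ∎

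## Appendix C. Proof of Theorem 3

**Reading a probability from the optimal value.** Let $M(\theta^\circ)=\operatorname{diag}(3/4,\Lambda,\dots,\Lambda)$ and $J^\circ=J(\theta^\circ)$. If $\Lambda rh^2\le1/4$, then $B_0\subset\mathcal R(\theta^\circ)$.

A point $x$ with first coordinate at least $3/4$ has $\|e(x)\|_2^2\ge25/16$. If $\mathcal R(\theta)$ contains such a point, then $M(\theta)$ has an eigenvalue at most $16/25<3/4$. Its other eigenvalues are at most $\Lambda$, so $J(\theta)>J^\circ$.

Suppose that $x_k$ has first coordinate at least $3/4$ with probability $p$, and otherwise lies in $B_0$. Then $J^*_{k,a}\le J^\circ$ exactly when $p\le a$. An $\varepsilon$-accurate estimate therefore satisfies
$$p\le\alpha-\varepsilon\ \Longrightarrow\ \check J\le J^\circ,\qquad p>\alpha+\varepsilon\ \Longrightarrow\ \check J>J^\circ.\tag{21}$$

**A testing bound.** Use the systems of Section 4.1, with any $\pi\in[\alpha/2,1/2]$ and
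$$h=c_1\min\big\{H^{-1/s},\ (\ell_0/(HN))^{1/(2s+D)}\big\}.$$
For part (a), take $\ell_0=\log N$ and $\mathcal N=(4h\mathbb Z)^m\cap\mathcal V$. For part (b), take $\ell_0=1$ and $\mathcal N=\{0\}$. For small $c_1$, we have $h\le1/28$, $\Lambda rh^2\le1/4$ and $t\le\alpha$.

Let $Z_v$ be the likelihood ratio of one observation under $a_v$ relative to $a_{\rm nom}$. On the support of the perturbation, $a_{\rm nom}=u\pi\le1/2$. Under the nominal law,
$$\mathbb E(Z_v-1)^2=\mathbb E\frac{(a_v-a_{\rm nom})^2}{a_{\rm nom}(1-a_{\rm nom})}\le(4h)^D\frac{2ut^2}{\pi}\le C_1Hh^{2s+D},$$
where $C_1=4^{D+1}/\alpha$.

Distinct points of $\mathcal N$ give disjoint perturbations, so $\mathbb EZ_vZ_{v'}=1$ for $v\ne v'$. The $\chi^2$-divergence of the uniform mixture of the perturbed data laws from the nominal data law is therefore at most
$$|\mathcal N|^{-1}\big(\exp(C_1c_1^{2s+D}\ell_0)-1\big).$$
In part (a), $\log N\le\sqrt N$ gives $|\mathcal N|\ge1/(4h)\ge N^{1/(4s+2D)}$. In both parts, the divergence is thus at most one for small $c_1$. The total variation distance, taken as a supremum over events, is then at most $1/2$. So the two error probabilities of any test sum to at least $1/2$.

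**Conclusion.** Choose $\varepsilon=t/15$ and $\pi=(\alpha-\varepsilon)/\kappa\in[\alpha/2,1/2]$. By (5), along $\rho_v$ we have $p=\alpha-\varepsilon$ under $a_{\rm nom}$ and $p\ge\alpha+2\varepsilon$ under $a_v$.

Reject the nominal system if $\check J(\rho_v)>J^\circ$ for some $v\in\mathcal N$. By (21), this test is correct whenever $\check J$ is accurate at all the $\rho_v$. Accuracy must therefore fail with probability at least $1/4$ on one of the systems. Since $\varepsilon=Hh^s/15$, it has the stated form. ∎

## Appendix D. Proof of Theorem 4

The construction stores a rare disturbance in the state and lets the environment sequence read it later.

**The system.** Let $z$ and $v$ denote the first state and environment coordinates. For $w=(w_1,w_2)\in[0,2]^2$, let $f(x,w)$ have first coordinate $w_1z+w_2$, clipped to $[0,1]$, and all other coordinates zero. A disturbance is thus an affine map of $z$.

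Put $\bar k=\lfloor k/4\rfloor\ge8$, and define $u$ by $(1-u)^{k-2\bar k-1}=1-2\alpha$. Then $u\le1/\bar k$. Prescribe the disturbance as follows.

| Context | Map applied to $z$ |
|---|---|
| $v=1/2$, $z\in[0,1/8]$ | identity |
| $v=1/2$, $z=1/2$ | identity with probability $1-u$; each constant $2^{-2-l}$, $1\le l\le2\bar k$, with probability $u/(2\bar k)$ |
| $v\in\{0,1\}$, $z\in[0,1/8]$ | doubling |
| $v\in\{0,1\}$, $z=1/4,\ 1/2,\ 1$ | the constants $v,\ 0,\ 1$, respectively |

Different prescriptions apply on sets at distance at least $1/8$. A fixed smooth partition of unity extends them to all contexts, keeping the law constant within distance $1/32$ of each set.

Let $\xi^*$ have $z=v=1/2$ and all other coordinates zero. Put
$$h=c_1\min\{\bar k^{-1/s},N^{-1/(2s+D)}\},\qquad t=\bar kh^s,$$
with $c_1$ small enough that $h\le1/64$ and $t\le1/2$. For $\sigma\in\{\pm1\}^{\bar k}$, multiply the probabilities of the constants with $l=2i-1$ and $l=2i$ by
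$$1+\sigma_it\,\psi\big((\xi-\xi^*)/h\big)\quad\text{and}\quad1-\sigma_it\,\psi\big((\xi-\xi^*)/h\big),$$
respectively. As $ut\le h^s$, these disturbance laws satisfy the inequalities of Assumption 2(b) with a constant $L_0(D)$. Sample the contexts uniformly on $\Xi^+$.

**What an accurate estimate reveals.** Start at $z=1/2$, and keep all other coordinates zero. Apply $v=1/2$ for $k-2\bar k-1$ steps, and then values in $\{0,1\}$ for $2\bar k+1$ steps.

A state stored at $2^{-2-l}$ reaches $1/4$ after $l$ of these later steps. It then moves to the next value of $v$ and stays there. A state that was never stored ends at $0$.

For $a\in\{\pm1\}^{\bar k}$, choose the sequence that sends $l=2i-1$ to $1$ when $a_i=1$, sends $l=2i$ to $1$ when $a_i=-1$, and sends all other indices to $0$. The probability of ending at $1$ is
$$p=\alpha\big(1+t\langle a,\sigma\rangle/\bar k\big).$$

Let $\varepsilon=\alpha t/8$, and suppose that $\sigma$ and $\sigma'$ have Hamming distance $\Delta\ge\bar k/4$. Take $a=\sigma$ where they differ. Choose the remaining signs so that they contribute $0$ or $1$ to $\langle a,\sigma\rangle$. Then
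$$\langle a,\sigma\rangle\ge\Delta>\bar k/8,\qquad\langle a,\sigma'\rangle\le1-\Delta\le-\bar k/8.$$
By (21), no function $\check J$ is $\varepsilon$-accurate at every $\rho$ for both systems.

Suppose an estimator fails with probability below $1/8$ for every $\sigma$. Select any sign vector for which its output is accurate everywhere, or an arbitrary one if there is none. This estimates $\sigma$ with expected Hamming error below $\bar k/4+\bar k/8=3\bar k/8$.

**The information bound.** For neighboring sign vectors, the $\chi^2$-divergence of one observation is at most
$$(4h)^D\,\frac{8ut^2}{\bar k}\le8\cdot4^Dh^{2s+D}.$$
For small $c_1$, the corresponding data laws are therefore within total variation distance $1/4$. Assouad's lemma [22, Theorem 2.12] gives expected Hamming error at least $\frac{\bar k}2(1-\frac14)=3\bar k/8$ for some $\sigma$, a contradiction. Since $\varepsilon=\alpha\bar kh^s/8\ge c\min\{1,kN^{-s/(2s+D)}\}$, the theorem follows. ∎
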